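# Superexponential Instability of the Nucleolus in $b$-Matching Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sensitive the nucleolus of a $b$-matching game with $b\le 2$ can be to the value function, up to a constant in the exponent and a polynomial factor. If $k$ of the $n$ vertices have capacity two, the Lipschitz constant is at most $(k+2)^{O(k+1)}n^4$. For all large $k$, it is at least $k^{\Omega(k)}$ on some bipartite instances with non-empty core. For $k=n$, this improves the $2^{\Omega(n)}$ instability that Ebert and Ellerbrock proved for packing games to $n^{\Omega(n)}$. Up to the constant in the exponent, no cooperative game is worse.

The same construction gives bipartite instances with integral weights in $O(n^3)$ whose nucleolus has a denominator of size $n^{\Omega(n)}$. Hence the generic $O(n\log n)$ bound on the bit complexity of a payoff is tight for these games.

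## 1 Introduction

Let $(P,v)$ be a cooperative game with $n$ players, that is, $v:2^P\to\mathbb R$ and $v(\emptyset)=0$. Under an allocation $y\in\mathbb R^P$, a coalition $S$ has *excess* $e(S):=y(S)-v(S)$. Sort the $2^n$ excesses in non-decreasing order. Among all $y$ with $y(P)=v(P)$, exactly one makes this list lexicographically largest. It is the *nucleolus* [12]. The *core* consists of the allocations with $y(P)=v(P)$ and no negative excess.

A *$b$-matching game* is given by a simple graph $G=(P,E)$, weights $w\in\mathbb R^E_{\ge0}$, and capacities $b$. Here $v(S)$ is the largest weight of an edge set in $G[S]$ that has at most $b(p)$ edges at each vertex $p$. We always assume $b\in\{1,2\}^P$. Vertices of capacity two are called *hubs*, and the others *ordinary*.

### 1.1 Our Results

Ebert and Ellerbrock [5] compute the nucleolus of such games in polynomial time when the number of hubs is constant. They also show that the nucleolus is unstable: in certain packing games, an error in $v$ is amplified by a factor $2^{\Omega(n)}$. We show that the true order of the amplification is larger, and that it already occurs in $b$-matching games.

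**Theorem 1.** *There are constants $c>0$ and $k_0$ such that the following holds for all $n\ge k\ge k_0$. There is a bipartite graph with $n$ vertices and at most $k$ hubs, together with two weight functions bounded by $O(k^3)$ that differ on only two edges. Both games have a non-empty core, and their value functions $v,\tilde v$ and nucleoli $y,\tilde y$ satisfy*
$$\|v-\tilde v\|_\infty\le k^{-ck}\qquad\text{and}\qquad\|y-\tilde y\|_\infty\ge\tfrac12 .$$

The dependence on $k$ is optimal up to the constant $c$, even for non-bipartite graphs and empty cores.

**Theorem 2.** *Consider two $b$-matching games with $b\le2$ on the same graph with the same capacities. If there are $n$ vertices and $k$ hubs, then*
$$\|y-\tilde y\|_\infty\ \le\ 3n^4\,(48k+2)^{24k+2}\,\|v-\tilde v\|_\infty .$$

Thus the worst-case Lipschitz constant is polynomial in $n$ exactly when $k=O(\log n/\log\log n)$. For $k=n$ it is $n^{\Theta(n)}$, which is also the worst case over all cooperative games (Proposition 5).

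Ebert and Ellerbrock further give a randomized separation algorithm for arbitrarily many hubs, provided that the weights and the allocation are polynomially bounded. They point out that using it to compute the nucleolus would require a strong bound on the bit complexity of the nucleolus. No such bound exists.

**Theorem 3.** *There is a constant $c>0$ such that for all large $n$, some bipartite $b$-matching game with $b\le 2$, $n$ vertices, a non-empty core, and integral weights in $O(n^3)$ has a nucleolus payoff whose reduced denominator is at least $n^{cn}$.*

For integral value functions, the denominators never exceed $n^{n/2}$ (Proposition 5).

The main obstacle is the following. A linear system with $O(n)$ equations, each with a bounded number of $\pm1$ coefficients, has subdeterminants $2^{O(n)}$. So we need long equations. In a $b$-matching game these come from long cycles, and intersecting cycles recombine into unwanted ones. We therefore use only equations that are supported on unique shortest paths. Such equations can have a large determinant, and an arithmetic argument turns this determinant into a large amplification factor.

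### 1.2 Related Work

Kumabe and Yoshida [11] studied Lipschitz continuous allocations. They showed that in assignment games, every core allocation rule has Lipschitz constant $\Omega(n)$ in the $\ell_1$-norm. The exponential example in [5], which packs sets of up to five players, is the strongest earlier instability result known to us. On the algorithmic side, the nucleolus is computable in polynomial time for $b\equiv1$ [9], and is NP-hard for $b\le3$ [10]. Aziz and Csáji [2] recently transferred the approach of [5] for $b\le2$ to the nucleon.

Our lower bound borrows from several areas. Alon and Vũ [1] constructed $0/1$ matrices whose inverses have entries $n^{\Omega(n)}$, but without any restriction to shortest paths. Point-line incidences as a source of unique shortest paths are due to Coppersmith and Elkin [3]. Eberly, Giesbrecht, and Villard [4] used random low-rank perturbations to alter Smith normal forms. We need perturbations of linear total cost, and draw them from Spielman's codes [13].

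Our upper bound uses a version of the matching gadgets of [5], Tutte matrices [14], and conformal decompositions as in the theory of circuit imbalances [6]. Reducing coalitions to pairs of players is a familiar idea for $b\equiv 1$ [7, 9].

## 2 The Nucleolus as the Solution of a Linear System

We write $\chi_S$ for the incidence vector of $S$. The next lemma is one direction of Kohlberg's criterion [8], phrased with the non-zero constraints of [5].

**Lemma 4.** *Let $y$ be the nucleolus, and let $g\in\mathbb R^P\setminus\{0\}$ satisfy $g(P)=0$. Let $\xi$ be the smallest excess of a coalition $S$ with $g(S)\ne0$. Then there are coalitions $S^+,S^-$ of excess $\xi$ with $g(S^+)>0>g(S^-)$.*

*Proof.* Otherwise, after possibly negating $g$, we have $g(S)\ge0$ for all coalitions of excess $\xi$. Adding a small positive multiple of $g$ to $y$ keeps all excesses below $\xi$, creates no new ones, and reduces the number of excesses equal to $\xi$. This is a lexicographic improvement. ∎

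Consequently, $y$ is the unique solution of
$$y(P)=v(P),\qquad y(S)-y(T)=v(S)-v(T)\quad\text{whenever } e(S)=e(T). \tag{1}$$
So $y$ is obtained from $v$ by one of finitely many linear maps. It is also continuous in $v$ [12]. Hence, if $(v_t)_{t\in[0,1]}$ is a continuous piecewise affine path of games, we can split $[0,1]$ into finitely many *regular intervals*. In the interior of each, $v_t$ and its nucleolus $y_t$ are affine, and the order of the excesses, including ties, is constant. A dot denotes the derivative in $t$.

The following consequence is standard.

**Proposition 5.** *Any two games on the same $n$ players satisfy $\|y-\tilde y\|_\infty\le2n^{(n+1)/2}\|v-\tilde v\|_\infty$. If $v$ is integral, the entries of $y$ have a common denominator of at most $n^{n/2}$.*

*Proof.* Choose $n$ independent equations of (1). Their coefficients lie in $\{0,\pm1\}$. By Hadamard's inequality, the determinant is at most $n^{n/2}$ in absolute value, and the entries of the inverse are at most $n^{(n-1)/2}$. This proves the second statement. For the first, apply the bound on the inverse in each regular interval of the segment from $v$ to $\tilde v$. ∎

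## 3 Lower Bounds for Bipartite Games

### 3.1 Encoding Linear Systems in Games

We first describe the linear systems that our games can solve.

**Definition 6.** A *bundle* on $h$ variables is a set of equations
$$\sum_{i\in I}\sigma_ix_i=\beta_I$$
with distinct supports $I$ of size at least two, where the sign $\sigma_i\in\{\pm1\}$ depends only on the variable. It comes with a simple acyclic digraph on the $h$ variables, with arc lengths in $\{0,\dots,h\}$. Each support $I$ must be the node set of a directed path that is the unique shortest path between its endpoints.

A *path system* is a union of bundles, which may share variables and use different signs for them. Its *size* is the sum of the numbers $h$.

For example, a single equation with at least two variables and coefficients $\pm1$ is a bundle.

**Lemma 7.** *Consider a path system of size $s$ with right-hand sides in $[-2,2]$ and a unique solution $x^*$, where $\|x^*\|_\infty\le1$. Let $K:=30s^3$. There is a bipartite $b$-matching game with at most $12s$ vertices, $b\equiv2$, weights in $[0,6K]$, and a non-empty core, in which each variable $i$ has two players $i^-,i^+$ whose nucleolus payoffs sum to $8K+x_i^*$. This remains true after adding isolated ordinary vertices.*

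*The graph does not depend on the right-hand sides, and the weights are integral if the right-hand sides are. Changing one right-hand side by $\delta$ changes two weights, by $\delta$ and by $-\delta$.*

*Proof.* We start with a digraph $D$ with arc costs $c$. Its nodes come in pairs $u,\bar u$ of *twins*.

For every variable $i$ there is a pair of *master nodes* $i,\bar\imath$. For every bundle and every $\tau\in\{\pm1\}$ there is a *module*. It contains a copy $u$ of each variable $i$ of the bundle, together with its twin $\bar u$. The *master* of $u$ is $\mu(u):=i$ if $\tau\sigma_i=1$, and $\mu(u):=\bar\imath$ otherwise. There are four kinds of arcs:

- *Twin arcs* of cost $0$ join twins in both directions.
- *Link arcs* of cost $K/2$ join $\bar u$ and $\mu(u)$ in both directions.
- *Bundle arcs* join the copies in a module as in the digraph of the bundle. Their cost is $10s$ times their length.
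- For each equation of the bundle, a *return arc* leads from the last to the first node of its path in the module. Its cost is $K-10s\ell_I-\tau\beta_I$, where $\ell_I\le s^2$ is the length of the path.

The digraph $D$ is simple and has at most $6s$ nodes. All costs lie in $[0,2K]$.

We label the nodes by $a_i:=x_i^*$, $a_u:=a_{\mu(u)}$ for copies $u$, and $a_{\bar u}:=-a_u$ for all twins. The *slack* of a directed cycle is its cost plus the sum of its labels. The labels contribute at least $-6s$.

A *twin cycle* consists of two opposite twin arcs and has slack $0$. A *link cycle* consists of two opposite link arcs and has slack $K$. An *equation cycle* consists of the path of an equation and its return arc. It has slack $K$ as well, because $x^*$ satisfies the equation.

**Claim.** *Every directed cycle other than a twin cycle has slack at least $K$.*

*Proof of Claim.* The number of link arcs on a cycle is even. If it is at least four, the slack is at least $2K-6s\ge K$. If it is two, the cycle visits one pair of master nodes and one module. A module contains at most one copy of each variable, so the cycle is a link cycle.

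Now consider a cycle without link arcs that is not a twin cycle. It consists of bundle arcs and at least one return arc, all in one module. With two or more return arcs, its slack is at least $2(K-10s^3-2)-6s\ge K$. With one return arc, it is either an equation cycle, or it contains a path that is longer than the unique shortest one. In the latter case its slack is at least $K+10s-2-6s\ge K$. ◇

The graph $G$ has two vertices $u^-,u^+$ for each node $u$ of $D$, joined by an *inner edge* of weight $6K$. Each arc $(u,u')$ yields an edge $\{u^+,u'^-\}$ of weight $2K-c(u,u')$. This graph is bipartite, and the statements about the weights are immediate.

Define an allocation $z$ by $z(u^\pm):=4K+a_u/2$, and by $z:=0$ on added isolated vertices. A *block* is a set $\{u^-,u^+,\bar u^-,\bar u^+\}$ or an added isolated vertex. The blocks partition $P$.

The slack of a path or cycle of $G$ is the $z$-value of its vertices minus its weight. Suppose that it has $j$ inner edges and $j'$ other edges, and is not an added isolated vertex. The inner edges are disjoint. For a cycle, this gives $j'\ge j$. If $j'=j$, the cycle corresponds to a directed cycle of $D$ with the same slack. If $j'>j$, its slack is at least $2K(j'-j)-6s\ge K$. For a path, possibly a single vertex, we have $j'\ge j-1$, and the slack is at least $4K+2K(j'-j)-6s\ge K$.

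The excess of $S$ under $z$ is the total slack of the components of an optimum $b$-matching in $G[S]$, including uncovered vertices. By the claim, unions of blocks have excess $0$, and all other coalitions have excess at least $K$. In particular, $z$ lies in the core.

Let $y$ be the nucleolus. It lies in the core too, so $y(B)\ge v(B)=z(B)$ for each block $B$. Summing over the blocks gives equality. Thus unions of blocks have excess $0$ under $y$. By lexicographic optimality, all other coalitions have excess at least $K$ under $y$.

The vertex set $S$ of a link or equation cycle is not a union of blocks, and it satisfies $v(S)\ge z(S)-K$. Hence $y(S)\ge z(S)$. Put $\delta_u:=(y-z)(\{u^-,u^+\})$. The blocks give $\delta_{\bar u}=-\delta_u$. For a copy $u$ of variable $i$, the link cycle gives $\delta_u\le\delta_{\mu(u)}=\tau\sigma_i\delta_i$. Each equation cycle therefore gives
$$0\le\tau\sum_{i\in I}\sigma_i\delta_i .$$
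This holds for both values of $\tau$, so $(\delta_i)_i$ solves the homogeneous system. As $x^*$ is unique, all $\delta_i$ vanish. ∎

### 3.2 A Large Determinant

We use path systems to compute linear maps. An *addition* introduces a new variable by an equation $z=\pm x$ or $z=\pm x\pm x'$, and increases the size by at most three. Using copies of variables, we can also compute $2x$ and $0$. Hence an integer matrix can be applied with a number of additions that is linear in its number of rows plus the sum of the absolute values of its entries.

Bundles can apply some dense matrices at linear cost. Let $\ell\ge2$ be a power of two and $m:=\ell^3$. Define a symmetric $0/1$ matrix $B$, indexed by $[\ell]\times\mathbb Z_{\ell^2}$, by
$$B_{(\alpha,\beta),(i,j)}=1\quad\Longleftrightarrow\quad\beta+j\equiv\alpha i \pmod{\ell^2}.$$
Throughout, let $\gamma:=2\cdot3\cdot5\cdot7\cdot11\cdot13$.

**Lemma 8.** *The equations $Bx-z=0$ form a bundle on $2m$ variables. Moreover, $\det(I+\gamma B^2)\ge m^{m/24}$.*

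*Proof.* For $i<\ell$ and $\alpha\in[\ell]$, add an arc of length $\alpha^2$ from $x_{(i,j)}$ to $x_{(i+1,j+\alpha)}$. Add an arc of length $0$ from $x_{(\ell,\alpha\ell-\beta)}$ to $z_{(\alpha,\beta)}$. The support of equation $(\alpha,\beta)$ is then a path with $\ell-1$ steps of slope $\alpha$, followed by the arc to $z_{(\alpha,\beta)}$.

Any path with the same endpoints has slopes $\alpha_1,\dots,\alpha_{\ell-1}\in[\ell]$ whose sum is congruent to $(\ell-1)\alpha$ modulo $\ell^2$. Both numbers lie in $[1,\ell^2-1]$, so they are equal. By strict convexity, $\sum_t\alpha_t^2$ is minimal only if all slopes equal $\alpha$. Thus we have a bundle.

Every row and every column of $B$ has $\ell$ ones. Two distinct rows share at most one, since $(\alpha-\alpha')(i-i')\equiv0\pmod{\ell^2}$ forces $\alpha=\alpha'$ or $i=i'$. So $B^2$ has diagonal entries $\ell$, off-diagonal entries in $\{0,1\}$, and row sums $\ell^2$. Its eigenvalues are non-negative, sum to $m\ell$, and have squares that sum to at most $2m\ell^2$.

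The eigenvalues of size at least $\ell/2$ sum to at least $m\ell/2$. By the Cauchy–Schwarz inequality, there are at least $m/8$ of them. Hence $\det(I+\gamma B^2)\ge\ell^{m/8}$. ∎

### 3.3 From Determinants to Denominators

A large determinant does not imply large denominators, as multiples of the identity show. For a non-singular integer matrix $Q$, write
$$\mathbb Z^m/Q\mathbb Z^m\cong\mathbb Z_{d_1}\oplus\dots\oplus\mathbb Z_{d_m},\qquad d_{j+1}\mid d_j .$$
Then $|\det Q|=d_1\cdots d_m$, while $d_1=d_1(Q)$ is the least common denominator of $Q^{-1}$. We will make $d_1$ large at the cost of $O(m)$ additions.

We need Spielman's code [13] over all prime fields at once, so we include its short analysis.

**Lemma 9.** *Let $\delta:=2^{-13}$. For every power of two $m$ there is a matrix $C_m\in\mathbb Z^{4m\times m}$ such that $C_m$ and $C_m^\top$ can be applied with $O(m)$ additions, and the following holds. For every prime $p$ and every $x\not\equiv0\pmod p$, at least $\delta m$ entries of $C_mx$ are non-zero modulo $p$.*

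*Proof.* For even $m$, there is a matrix $H_m\in\{0,1\}^{m/2\times m}$ with at most 16 ones per column such that every set of $j\le\delta m$ columns has at least $j$ rows with exactly one $1$ in these columns. Indeed, let each column choose 16 rows independently and uniformly. If a set of $j$ columns fails, at least $4j$ of its $16j$ choices repeat an earlier one. The probability that some set fails is at most
$$\sum_{1\le j\le\delta m}(\mathrm em/j)^j\,2^{16j}\,(32j/m)^{4j}\le\sum_{j\ge1}(\mathrm e/8)^j<1 .$$

Let $C_1$ be the all-ones column. For $m\ge2$, set
$$C_mx:=(x,\ z,\ H_{2m}z),\qquad\text{where } z:=C_{m/2}H_mx .$$
We have $C_m^\top(x,z,z')=x+H_m^\top C_{m/2}^\top(z+H_{2m}^\top z')$. So both maps need $O(m)$ additions.

Write $|\cdot|$ for the number of non-zero entries modulo $p$. If $|x|\ge\delta m$, we are done. Otherwise $H_mx\not\equiv0$, and $|z|\ge\delta m/2$ by induction. Now either $|z|\ge\delta m$ or $|H_{2m}z|\ge|z|$. In both cases $|C_mx|\ge\delta m$. ∎

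**Lemma 10.** *Let $m$ be a power of two. Let $Q_0\in\mathbb Z^{m\times m}$ be symmetric and positive definite, with $Q_0\equiv I\pmod\gamma$ and $\det Q_0>1$. There is an integer matrix $U$ such that $U^\top U$ can be applied with $O(m)$ additions and*
$$d_1(Q_0+\gamma U^\top U)\ge(\det Q_0)^{1/3}.$$

*Proof.* Fix a constant $\rho$ with $(1-(\delta/4)^2)^\rho\le1/8$. Define a random vector $u:=\sum_{i=1}^{2\rho}\alpha_ic_i$, where the $c_i$ are uniform rows of $C_m$, the $\alpha_i$ are uniform in $[16]$, and all choices are independent.

Starting from $Q_0$, we repeatedly replace the current matrix $Q$ by $Q':=Q+\gamma uu^\top$ for a suitable outcome $u$. This preserves positive definiteness and the congruence modulo $\gamma$, and it does not decrease the determinant. We track the potential
$$\Psi(Q):=\sum_{j=1}^m(j-1)\log d_j\ \ge\ 0 .$$

Fix a prime $p$. Let $\lambda_1\ge\dots\ge\lambda_m$ be its exponents in $d_1,\dots,d_m$, and define $\lambda'_j$ in the same way for $Q'$.

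**Claim.** *We always have $\lambda'_j\le\lambda_{j-1}$ for $j\ge2$. If $\lambda_1>0$, then $\lambda'=(\lambda_2,\dots,\lambda_m,0)$ with probability at least $3/4$.*

*Proof of Claim.* Let $\Gamma:=\mathbb Z^m/Q\mathbb Z^m$, and define $\Gamma'$ likewise. The number of indices with $\lambda_j>a$ is the minimum number of generators of the $p$-part of $p^a\Gamma$. Factoring a cyclic subgroup out of $\Gamma$ lowers this number by zero or one. Since $\Gamma/\langle u\rangle=\Gamma'/\langle u\rangle$, the numbers for $\Gamma$ and $\Gamma'$ differ by at most one. Taking $a=\lambda_{j-1}$ gives the first statement.

Now let $\lambda_1>0$. Then $p\ge17$, because $\det Q\equiv1\pmod\gamma$. The symmetric integer matrix $X:=d_1Q^{-1}$ is non-zero modulo $p$, by minimality of $d_1$. Applying Lemma 9 twice shows that $c_{2i-1}^\top Xc_{2i}\not\equiv0\pmod p$ with probability at least $(\delta/4)^2$. So with probability at least $7/8$, the expression $u^\top Xu$ is a non-zero quadratic polynomial in the $\alpha_i$ over $\mathbb F_p$. By the Schwartz–Zippel lemma, it then vanishes with probability at most $2/16$. Altogether, $u^\top Xu\not\equiv0\pmod p$ with probability at least $3/4$.

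Assume this event, and work over the ring $\mathbb Z_{(p)}$ of rationals with denominator prime to $p$. Let $h:=Xu$, so that $Qh=d_1u$ and $u^\top h$ is a unit. Then
$$\mathbb Z_{(p)}^m=\mathbb Z_{(p)}h\ \oplus\ \{x:u^\top x=0\}.$$
The two summands are orthogonal with respect to both $Q$ and $Q'$, and these two forms agree on the second summand. On the first, $h^\top Qh=d_1u^\top h$ is $p^{\lambda_1}$ times a unit, whereas $h^\top Q'h=d_1u^\top h+\gamma(u^\top h)^2$ is a unit. So the exponent $\lambda_1$ is replaced by $0$, and the others are unchanged. ◇

Let $\Lambda:=\sum_j\lambda_j$. By the claim, $\sum_j(j-1)\lambda_j$ never increases by more than $\Lambda$. If $\Lambda>0$, it decreases by $\Lambda-\lambda_1$ with probability at least $3/4$. In all cases, its expected change is at most $\frac34\lambda_1-\frac12\Lambda$. Multiplying by $\log p$ and summing over all primes gives
$$\mathbb E\big[\Psi(Q')-\Psi(Q)\big]\ \le\ \tfrac34\log d_1-\tfrac12\log\det Q .$$
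As long as $d_1<(\det Q)^{1/3}$, some outcome $u$ therefore lowers $\Psi$ by at least $\frac14\log\det Q_0$. Since $\Psi(Q_0)\le m\log\det Q_0$, we reach $d_1\ge(\det Q)^{1/3}$ within $4m$ steps.

Let the rows of $U$ be the chosen vectors. Then $U=WC_m$ for an integer matrix $W$ with at most $4m$ rows, each of $\ell_1$-norm at most $32\rho$. Hence $U^\top U=C_m^\top W^\top WC_m$ can be applied with $O(m)$ additions. ∎

### 3.4 Instability and Bit Complexity

It remains to turn a large denominator into a large ratio between two variables.

**Lemma 11.** *For every $m=8^j$ with $j\ge1$, there is a homogeneous path system of size $O(m)$ whose solution space is spanned by an integer vector $r$ with one entry equal to $1$ and $\|r\|_\infty\ge m^{m/144}$.*

*Proof.* Apply Lemma 10 to $Q_0:=I+\gamma B^2$. The resulting matrix $Q$ has $d_1\ge m^{m/72}$. It can be applied with two bundles from Lemma 8 and $O(m)$ additions.

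Let $X:=d_1Q^{-1}$, and choose $q\in\{0,1\}^m$ uniformly. For each prime $p\mid d_1$, we have $Xq\not\equiv0\pmod p$ with probability at least $1/2$. In that case, the full power of $p$ in $d_1$ divides the least common denominator of $Q^{-1}q$. The expected logarithm of this denominator is thus at least $\frac12\log d_1$. Fix $q$ for which the denominator is at least $\sqrt{d_1}$.

Take variables $x\in\mathbb R^m$ and $t\in\mathbb R$, compute $Qx$ and $tq$, and equate them. This is a homogeneous path system of size $O(m)$, say with $N$ variables. Its solution space is a line. Let $r$ be an integer vector with coprime entries that spans it. Since $r_tQ^{-1}q$ is integral, we have $|r_t|\ge\sqrt{d_1}\ge m^{m/144}$.

Choose an integer vector $f_0$ with $f_0^\top r=1$. Let $a_1,\dots,a_{N-1}\in\{0,\pm1\}^N$ be independent rows of the system. They span $r^\perp$, so we can write $f_0=r/\|r\|_2^2+\sum_i\mu_ia_i$. The integer vector $f:=f_0-\sum_i\lfloor\mu_i\rfloor a_i$ satisfies $f^\top r=1$ and $\|f\|_\infty\le N$.

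For the vector $z$ of all $N$ variables,
$$f^\top z=\sum_{j=1}^N\ \sum_{i:\,|f_i|\ge j}\operatorname{sign}(f_i)\,z_i .$$
The inner sums are nested, so $O(N)$ additions compute all of them and then $f^\top z$. Append these additions. The vector $r$ extends to an integer solution in which the new variable $f^\top z$ equals $1$. ∎

*Proof of Theorems 1 and 3.* Let $k$ be large, and take $k=n$ for Theorem 3. Choose $m=8^j=\Theta(k)$ such that the system of Lemma 11 has size at most $k/12-4$. Let $R:=\|r\|_\infty=k^{\Omega(k)}$, and choose indices $p,q$ with $r_p=1$ and $|r_q|=R$. We add one variable $x'$ and two equations, apply Lemma 7, and pad the graph with isolated ordinary vertices.

For Theorem 1, add $x_p-x'=0$ and $x_p+x'=\beta$. The unique solution is $x=\frac\beta2r$, with $x'=\beta/2$. For $\beta\in\{0,2/R\}$ its entries lie in $[-1,1]$. The two resulting weight functions differ on two edges, by $2/R$ and $-2/R$. Hence $\|v-\tilde v\|_\infty\le2/R$. The total payoff of $q^-$ and $q^+$ changes by $1$, so one of their payoffs changes by at least $1/2$.

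For Theorem 3, add $x_q-x'=0$ and $x_q+x'=2$. The weights are integral, and the unique solution is $x=r/r_q$, with $x'=1$. The payoffs of $p^-$ and $p^+$ sum to $8K\pm1/R$. So one of them has a denominator of at least $\sqrt R$. ∎

## 4 An Upper Bound in Terms of the Number of Hubs

We now prove Theorem 2. A coalition may interact with the hubs through any pair of ordinary vertices. The main task is to show that $O(k)$ vertices suffice to account for all these interactions.

Fix a game with $k$ hubs, its nucleolus $y$, and a coalition $S_0$ of minimum excess. We say that $S$ *toggles* the vertices of $S\triangle S_0$, and we write $x_S:=\chi_S-\chi_{S_0}$.

### 4.1 Coalitions as Matchings

Define a graph $G'$ as follows. Each player $p$ yields two vertices $p_1,p_2$, joined by a *player edge* of weight $y_p$. Each edge $f=\{p,q\}$ of $G$ yields two vertices $p_f,q_f$ and the edges $\{p_f,q_f\}$, $\{p_i,p_f\}$ for $i\le b(p)$, and $\{q_i,q_f\}$ for $i\le b(q)$. All of these have weight $w(f)$. Note that $p_2$ has degree one if $p$ is ordinary.

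A matching of $G'$ *represents* the set of players whose player edge it does not use. The gadget of $f$ contributes $2w(f)$ if both $p_f$ and $q_f$ are matched to player vertices. Otherwise it contributes at most $w(f)$, which its middle edge achieves. Hence the maximum weight of a matching that represents $S$ is
$$y(P\setminus S)+w(E)+v(S)=C-e(S),\qquad\text{where } C:=y(P)+w(E). \tag{2}$$

**Lemma 12.** *For every coalition $S$, we can write $x_S=\sum_ix_{S_i}$, where each $S_i$ toggles at most two ordinary vertices and satisfies $e(S_i)\le e(S)$.*

*Proof.* Let $M_0$ and $M$ attain (2) for $S_0$ and $S$. Then $M_0$ is a maximum weight matching. For each component of $M_0\triangle M$, switch $M_0$ along it, and let $S_i$ be the represented coalition. The losses in weight are non-negative and sum to $e(S)-e(S_0)$. So $e(S_i)\le e(S)$ by (2). Player edges of ordinary vertices can occur only at the ends of a path, so each component contains at most two. ∎

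**Lemma 13.** *There is a set $Z$ of at most $3k$ players that contains all hubs and has the following property. Suppose that the ordinary vertices toggled by $S$ are exactly two vertices $p,q\notin Z$. Then one of the following holds:*

1. *$e(S_0\triangle\{p,q\})\le e(S)$.*
2. *There are coalitions $T_p,T_q$ of excess at most $e(S)$ that, outside $Z$, toggle exactly $p$ and exactly $q$, respectively.*

*Proof.* For distinct ordinary vertices $p,q$, let $F(p,q)$ be the minimum of $e(T)-e(S_0)$ over all $T$ whose toggled ordinary vertices are exactly $p,q$. Let $F_0(p,q):=e(S_0\triangle\{p,q\})-e(S_0)\ge F(p,q)$.

Extend $G'$ to a multigraph $G^*$. For each ordinary $p\in S_0$, attach a new vertex $p_3$ to $p_2$ by an edge of weight zero. Add an extra vertex if needed to make the order even. Then add a complete graph of weight zero on all vertices except the $p_2,p_3$ of ordinary players. For ordinary $p$, let $\pi(p):=p_3$ if $p\in S_0$, and $\pi(p):=p_2$ otherwise.

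Let $J$ be a set of zero or two ordinary vertices. Perfect matchings of $G^*-\pi(J)$ restrict to precisely those matchings of $G'$ whose coalition toggles $J$ and no other ordinary vertex. The restriction preserves the weight.

Obtain $G^0$ from $G^*$ as follows. For each hub $h\in S_0$, delete its player edge. For each hub $h\notin S_0$, delete all other edges at $h_1$. The same correspondence holds in $G^0$, with the coalition now equal to $S_0\triangle J$.

Let $A$ be the skew-symmetric Tutte matrix of $G^*$, in which an edge $f$ of weight $\omega$ contributes $X_ft^{\omega}$, for indeterminates $X_f$ and $t$. We work in the fraction field of polynomials with real exponents of $t$. The degree in $t$ is denoted by $\deg$, with $\deg0=-\infty$. Let $A_0$ be the corresponding matrix of $G^0$.

The degree of the Pfaffian of a principal submatrix is the maximum weight of a perfect matching on the corresponding vertices. In particular, $A$ and $A_0$ are invertible. For $i\ne j$, the entry $(A^{-1})_{ij}$ is, up to sign, the Pfaffian with $i$ and $j$ deleted, divided by the Pfaffian of $A$. The diagonal of $A^{-1}$ is zero. So (2) yields
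$$\deg(A^{-1})_{\pi(p)\pi(q)}=-F(p,q),\qquad\deg(A_0^{-1})_{\pi(p)\pi(q)}=-F_0(p,q).$$
Define $R_{pq}:=(A^{-1}-A_0^{-1})_{\pi(p)\pi(q)}$ for ordinary $p,q$. Then $\deg R_{pq}\le-F(p,q)$, with equality if $F(p,q)<F_0(p,q)$.

The matrices $A$ and $A_0$ differ only in $k$ rows and $k$ columns. Since $A^{-1}-A_0^{-1}=A^{-1}(A_0-A)A_0^{-1}$, the rank of $R$ is at most $2k$. Among the minors of $R$ whose order is this rank, choose one of maximum degree, and let $Z_0$ be its set of columns. By Cramer's rule, every column of $R$ is a combination of the columns in $Z_0$ with coefficients of degree at most $0$. Let $Z$ consist of $Z_0$ and the hubs.

Suppose that the first alternative fails. Then $F(p,q)\le e(S)-e(S_0)<F_0(p,q)$, so $\deg R_{pq}=-F(p,q)$. Expanding column $q$ gives $z\in Z_0$ with $\deg R_{pz}\ge-F(p,q)$. Thus $F(p,z)\le F(p,q)$, and a coalition attaining $F(p,z)$ serves as $T_p$. We obtain $T_q$ symmetrically. ∎

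### 4.2 A Sparse Version of Kohlberg's Criterion

For $Y\subseteq P$, let $\mathcal A_Y$ consist of $\chi_P$, $\chi_{S_0}$, and all $a\in\{0,\pm1\}^P$ that have at most two non-zero entries in total, or at most one outside $Y$. A vector is *tied* if it equals $\chi_P$, $\chi_{S_0}$, or $\chi_S-\chi_T$ with $e(S)=e(T)$.

**Lemma 14.** *There is a set $Y$ of at most $24k$ players with the following property. If $g\ne0$ is orthogonal to all tied vectors in $\mathcal A_Y$, then there are coalitions $S^+,S^-$ of equal excess with $x_{S^+},x_{S^-}\in\mathcal A_Y$ and $g^\top x_{S^+}>0>g^\top x_{S^-}$.*

*Proof.* Take $Z$ from Lemma 13, and identify $\mathbb R^Z$ with the vectors supported on $Z$. For an excess value $\xi$, let
$$L_\xi:=\operatorname{span}\{x_S:e(S)\le\xi\},\qquad L_\xi^-:=\operatorname{span}\{x_S:e(S)<\xi\},$$
and let $t_\xi:=\dim(L_\xi\cap\mathbb R^Z)-\dim(L_\xi^-\cap\mathbb R^Z)$. These numbers sum to at most $|Z|$. Call $\xi$ *critical* if $t_\xi>0$. Call a coalition *anchored* if it toggles exactly one vertex outside $Z$.

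For each critical $\xi$, fix an anchored coalition $T_\xi$ of excess $\xi$. If there is none, put $T_\xi:=S_0$. Define
$$U_\xi:=L_\xi^-+\operatorname{span}\{x_T-x_{T_\xi}:T\text{ anchored},\ e(T)=\xi\},$$
$$W_\xi:=U_\xi+\mathbb Rx_{T_\xi}+(L_\xi\cap\mathbb R^Z).$$
Then $\dim W_\xi/U_\xi\le t_\xi+1$. Let $\mathcal B_\xi$ be the family of coalitions $S$ of excess $\xi$ that toggle at most two ordinary vertices and satisfy $x_S\in W_\xi$. Choose at most $t_\xi+2$ *representatives* in $\mathcal B_\xi$ whose vectors affinely span those of all members modulo $U_\xi$.

Let $Y$ consist of $Z$ and all vertices toggled by some $T_\xi$ or some representative. Each critical $\xi$ adds at most $1+2(t_\xi+2)\le7t_\xi$ vertices. So $|Y|\le8|Z|\le24k$.

Now consider $g$. We have $g(P)=g(S_0)=0$, and hence $g(S)=g^\top x_S$. Let $\xi$ be the smallest excess of a coalition with $g(S)\neq0$. Then $g\perp L_\xi^-$. Fix a sign. By Lemmas 4 and 12, there is a coalition $S$ of excess $\xi$ that toggles at most two ordinary vertices and for which $g(S)$ has this sign. It suffices to find $T$ with $x_T\in\mathcal A_Y$, $e(T)\le\xi$, and $g(T)$ of the same sign. Such a $T$ automatically has excess exactly $\xi$.

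If $S$ toggles at most one vertex outside $Z$, take $T=S$. Otherwise Lemma 13 applies. Put $\mathcal T:=\{S_0\triangle\{p,q\}\}$ in its first case, and $\mathcal T:=\{T_p,T_q\}$ in its second. In both cases
$$z:=x_S-\sum_{T\in\mathcal T}x_T\ \in\ L_\xi\cap\mathbb R^Z .$$
If $g^\top z=0$, some $T\in\mathcal T$ has the required sign.

So assume $g^\top z\ne0$. Then $z\notin L_\xi^-$, and $\xi$ is critical. In the first case, the coalition in $\mathcal T$ has excess below $\xi$, since otherwise $z$ would be a tied vector in $\mathcal A_Y$. In the second case, $x_{T_p}$ and $x_{T_q}$ lie in $U_\xi+\mathbb Rx_{T_\xi}$. Either way, $x_S\in W_\xi$, and so $S\in\mathcal B_\xi$.

The differences $x_T-x_{T_\xi}$ in the definition of $U_\xi$ are tied vectors in $\mathcal A_Y$. So are the differences between representatives. Therefore $g$ vanishes on $U_\xi$ and is constant on $\mathcal B_\xi$. Any representative serves as $T$. ∎

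### 4.3 Bounding the Derivative

**Lemma 15.** *Let $s:=|Y|$. If the vectors orthogonal to some subset of $\mathcal A_Y$ form a line, then this line is spanned by an integer vector $g$ with $\|g\|_\infty\le n^2(2s+2)^{s+2}$.*

*Proof.* First impose the equations with at most two non-zero coefficients. Their solution space has a basis of $\{0,\pm1\}$-vectors with disjoint supports. Express the remaining equations in this basis. By Cramer's rule, it suffices to bound the subdeterminants of the resulting integer matrix.

Call a column *special* if its basis vector meets $Y$. There are at most $s$ special columns. The rows from $\chi_P$ and $\chi_{S_0}$ are *dense*, and have $\ell_1$-norm at most $n$. Every other row is *sparse*. It has $\ell_1$-norm at most $s+1$, and at most one non-zero entry outside the special columns, which is $\pm1$.

Consider a non-singular square submatrix. For each non-special column with a non-zero entry in a sparse row, pivot on one such entry, and delete its row and column. This preserves the absolute value of the determinant. Each sparse row is modified at most once. Afterwards, sparse rows have $\ell_1$-norm at most $2s+2$, and dense rows at most $n(s+1)$. The remaining non-special columns are supported on the dense rows, so there are at most two of them. The remaining matrix thus has order at most $s+2$. Its determinant is bounded by the product of its row norms. ∎

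*Proof of Theorem 2.* Let $\varepsilon:=\|v-\tilde v\|_\infty$. Since $w(\{p,q\})=v(\{p,q\})$ for every edge, the weights differ by at most $\varepsilon$. Interpolate them linearly. This gives a piecewise affine path of $b$-matching games. A $b$-matching has at most $n$ edges, so $\|\dot v\|_\infty\le\eta:=n\varepsilon$.

Fix an interior point of a regular interval, and choose $S_0$ and $Y$ for the game at this point. It suffices to bound $\|\dot y\|_\infty$ there.

We have $|\dot y(P)|\le\eta$. If $e(S)=e(T)$, this tie persists in the interval, and so $|\dot y(S)-\dot y(T)|\le2\eta$. Throughout the interval,
$$e(S_0)=\max_{z(P)=v(P)}\ \min_S\ \big(z(S)-v(S)\big).$$
The right-hand side is $2$-Lipschitz in $v$, as one sees by spreading the change of $v(P)$ evenly over the players. Hence $|\dot y(S_0)|\le3\eta$. Call $a\in\mathcal A_Y$ *slow* if $|a^\top\dot y|\le3\eta$. We have shown that all tied vectors in $\mathcal A_Y$ are slow.

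Let $\mathcal K$ be the cone of vectors $g$ such that, for all $a\in\mathcal A_Y$,
$$a^\top g\ge0\ \text{ if }a^\top\dot y\ge0,\qquad a^\top g\le0\ \text{ if }a^\top\dot y\le0 .$$
It contains $\dot y$. It is pointed, because $\mathcal A_Y$ contains the unit vectors.

**Claim.** *For every non-zero $g\in\mathcal K$, some slow vector $a$ has $a^\top g\ne0$.*

*Proof of Claim.* Otherwise Lemma 14 yields $S^+$ and $S^-$. Since $g\in\mathcal K$, we have $\dot y^\top x_{S^+}>0>\dot y^\top x_{S^-}$. These two numbers differ by at most $2\eta$, because $e(S^+)=e(S^-)$. So $x_{S^+}$ is slow, although $g^\top x_{S^+}\neq0$. ◇

By Carathéodory's theorem, $\dot y=\sum_i\mu_ig_i$ with at most $n$ terms, where $\mu_i\ge0$ and the $g_i$ generate extreme rays of $\mathcal K$. By Lemma 15, we can choose the $g_i$ integral with $\|g_i\|_\infty\le n^2(48k+2)^{24k+2}$.

For each $i$, take a slow vector $a$ with $a^\top g_i\ne0$. No two of the numbers $a^\top g_j$ have opposite signs, and therefore
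$$\mu_i\le\mu_i\,|a^\top g_i|\le|a^\top\dot y|\le3\eta .$$
It follows that $\|\dot y\|_\infty\le3n^4(48k+2)^{24k+2}\varepsilon$. Integrating over the regular intervals completes the proof. ∎

## 5 Conclusion

The worst-case instability of the nucleolus is $n^{\Theta(n)}$, and bipartite $b$-matching games with $b\le2$ attain this order. Within $b$-matching games with $b\le 2$, the superpolynomial part of the instability is governed by the number $k$ of hubs alone, and equals $k^{\Theta(k)}$.

With polynomially bounded integral weights, a single payoff can require $\Theta(n\log n)$ bits. So clearing the denominators of the nucleolus does not produce the polynomially bounded allocations required by the randomized separation algorithm of [5]. This is an obstacle to that route only, and implies no computational hardness.

We have not optimized the constants in the exponents, and our examples rely on the probabilistic method. It remains open whether $b$-matching games with $b\le2$ reach the exponent $n/2$ of Proposition 5. Our graphs also have unbounded degree and growing weights. We do not know whether denominators of size $n^{\Omega(n)}$ occur when the degrees or the integral weights are bounded by a constant.
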